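\documentclass[letterpaper,12pt,onecolumn,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Semi--Global, Position Constrained Adaptive Tracking for Robot Manipulators without Velocity Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the stability theorem of Gul, Zergeroglu and Tatlicioglu for their position constrained, adaptive output feedback robot controller. Under their gain conditions, a tracking error that starts within prescribed limits never reaches them and tends to zero, and all signals are bounded. The proof keeps their barrier Lyapunov function, but fixes a compact set before the gain is chosen. On this set the residual dynamics are linearly bounded, and completing one square suffices. The same step closes a gap in the original analysis: its bound on the residual dynamics fails near the limits. The bound is required here only below a level of the Lyapunov function exceeding the initial value, where it is proved with constants that depend on the level.
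\end{abstract}

\section{Introduction}

Making a robot follow a trajectory from position measurements alone is a classical problem of nonlinear control. Nicosia and Tomei \cite{NT} and Berghuis and Nijmeijer \cite{BN} approached it with velocity observers. For robots with unknown parameters, Burg, Dawson and Vedagarbha \cite{BDV} obtained semi--global tracking by combining a position filter with the desired compensation adaptation law of Sadegh and Horowitz \cite{SH}.

Limits on the transient error can be enforced with barrier Lyapunov functions (BLFs) \cite{NMJ}, \cite{TGT}. A BLF was combined with desired compensation under full state feedback in \cite{GZTK}. Gul, Zergeroglu and Tatlicioglu \cite{GZT} then removed the velocity measurements.\footnote{See also \cite{GZTj}. All comparisons in this note refer to the text of \cite{GZT}.} Their proof starts from a linear plus quadratic bound on a residual term $\chi$, which is stated without derivation. It applies nonlinear damping \cite{Kok} to each of the two parts, converts the resulting state dependent gain condition in several steps into a condition on the initial state, bounds the signals one after another, and invokes Barbalat's lemma. However, $\chi$ contains the barrier gain, so the starting bound cannot hold on the whole constraint region.

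Here the order of the argument is reversed. Neither $\chi$ nor the BLF involves the control gain $k$, so a compact set containing a sublevel set of the BLF can be fixed first. On this set $\chi$ is Lipschitz, which proves the missing bound without estimating individual terms. On the sublevel set, the gain formula of \cite{GZT} just says that $m_1k=1+L^2$, where $m_1$ is the lower inertia bound and $\Vert\chi\Vert$ is at most $L$ times the norm of the error. Hence no nonlinear damping argument or state dependent gain condition is needed. The same compact set gives global existence, the position constraint and boundedness of every signal at once.

The controller, the error variables, the BLF and the formula for its derivative are those of \cite{GZT}. Fixing a compact set before the gain is standard in semi--global stabilization; see Teel and Praly \cite{TP}. The skew--symmetric way of writing an error system is familiar from backstepping \cite{KKK}. The last step of the proof, written out below, is Tao's elementary substitute for Barbalat's lemma \cite{Tao}; see also \cite{FW}.

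\section{Robot Model and Its Properties}

Consider a manipulator with $n$ joints,
\begin{equation}
M(q)\ddot q+V_m(q,\dot q)\dot q+G(q)+F_d\dot q=\tau . \label{model}
\end{equation}
Here $q\in\Re^n$ is the joint position, $\tau$ the torque, $M$ the inertia matrix, $V_m$ the centripetal Coriolis matrix, $G$ the gravity vector and $F_d$ a constant friction matrix. Vector norms are Euclidean, and matrix norms are the induced ones. The following properties are assumed.

\begin{property}\label{P1}
$M$ is symmetric, and $m_1I\le M(q)\le m_2I$ for constants $m_1,m_2>0$.
\end{property}

\begin{property}\label{P2}
$\dot M-2V_m$ is skew--symmetric.
\end{property}

\begin{property}\label{P3}
$M$ is continuously differentiable, and $V_m$ and $G$ are locally Lipschitz.
\end{property}

\begin{property}\label{P4}
The left side of \eqref{model} equals $Y(q,\dot q,\ddot q)\theta$ for a known continuous matrix $Y$ and an unknown constant $\theta\in\Re^p$.
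\end{property}

Property \ref{P3} takes the place of the stronger switching identity and global bounds of \cite[Properties 3 and 4]{GZT}.

\section{Control Objective, Controller and Error System}

Let the desired trajectory $q_d(t)$ be such that $q_d$, $\dot q_d$, $\ddot q_d$ are continuous and bounded. Let $Y_d\triangleq Y(q_d,\dot q_d,\ddot q_d)$ be continuously differentiable in time, so that the update law below is defined. Given limits $\Delta_i>0$, the error $e\triangleq q_d-q$ is to tend to zero while staying in the region
\begin{equation}
|e_i|<\Delta_i,\qquad i=1,\dots,n. \label{region}
\end{equation}

The controller of \cite{GZT} has gains $k,K_i>0$ and a diagonal, positive definite adaptation gain $\Gamma$. It is given by
\begin{align}
\tau&=Y_d\hat\theta+K_ee-ke_f,\qquad K_e=\mathrm{diag}\left\{\frac{K_i}{\Delta_i^2-e_i^2}\right\}, \label{tau}\\
e_f&=w-ke,\qquad \dot w=-(k+1)e_f-ke+K_ee,\qquad w(0)=ke(0), \label{filter}\\
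\hat\theta&=\Gamma Y_d^Te+\Gamma\int_0^t\left[Y_d^T(e+e_f)-\dot Y_d^Te\right]d\sigma . \label{update}
\end{align}
For the analysis, put
\[
\eta\triangleq\dot e+e+e_f,\qquad \tilde\theta\triangleq\theta-\hat\theta,\qquad
x\triangleq(\eta,e_f,e),\qquad z\triangleq(x,\tilde\theta).
\]
Write $v\triangleq\dot q_d+e+e_f$, so that $q=q_d-e$ and $\dot q=v-\eta$, and define the residual
\begin{equation}
\chi\triangleq M(q)\left(\ddot q_d+\eta-e-2e_f+K_ee\right)+V_m(q,\dot q)v+G(q)+F_d\dot q-Y_d\theta . \label{chi}
\end{equation}
The closed loop is then
\begin{equation}
\begin{bmatrix} M\dot\eta+V_m\eta\\ \dot e_f\\ \dot e\\ \Gamma^{-1}\dot{\tilde\theta}\end{bmatrix}
=
\begin{bmatrix} 0&kI&-I&Y_d\\ -kI&0&I&0\\ I&-I&0&0\\ -Y_d^T&0&0&0\end{bmatrix}
\begin{bmatrix}\eta\\ e_f\\ K_ee\\ \tilde\theta\end{bmatrix}
-
\begin{bmatrix} kM\eta-\chi\\ e_f\\ e\\ 0\end{bmatrix}. \label{loop}
\end{equation}
Indeed, the third row is the definition of $\eta$, and the second and fourth rows come from differentiating $e_f$ in \eqref{filter} and $\hat\theta$ in \eqref{update}. The second and third rows give $\dot v=\ddot q_d+\eta-e-2e_f+K_ee-k\eta$. So, by \eqref{model},
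\[
M\dot\eta+V_m\eta=M\dot v+V_mv+G+F_d\dot q-\tau=\chi-kM\eta+Y_d\theta-\tau ,
\]
and \eqref{tau} turns this into the first row.

The control gain in \cite{GZT} is expressed through constants $\zeta_1,\zeta_2>0$ such that
\begin{equation}
\Vert\chi\Vert\le\zeta_1\Vert x\Vert+\zeta_2\Vert x\Vert^2 . \label{bound}
\end{equation}
No constants satisfy \eqref{bound} on all of \eqref{region}. To see this, let $e_1\to\Delta_1$ with $t$ and the other entries of $x$ fixed. Then $\Vert MK_ee\Vert\ge m_1\Vert K_ee\Vert\to\infty$, while $x$ and the other terms of \eqref{chi} stay bounded. The theorem below therefore specifies where \eqref{bound} is needed, and shows that it holds there.

\section{Analysis}

The BLF, defined on the region \eqref{region}, is
\begin{equation}
V\triangleq\frac12\eta^TM(q)\eta+\frac12e_f^Te_f+\sum_{i=1}^n\frac{K_i}{2}\ln\frac{\Delta_i^2}{\Delta_i^2-e_i^2}+\frac12\tilde\theta^T\Gamma^{-1}\tilde\theta , \label{V}
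\end{equation}
and $V(0)$ denotes its value at $t=0$. Let\footnote{In \cite{GZT}, the minimum also includes $\min\{K_i\}/\max\{\Delta_i^2\}$, which is at least $1$ in the theorem and so has no effect. The maximum there includes a constant $\max\{K_e\}$. Any bound on $K_e$ along the solution is at least $\Vert K_e(e(0))\Vert$, so the condition on $k_n$ below is no more restrictive than the original one.}
\[
\lambda_1\triangleq\tfrac12\min\{m_1,1,\lambda_{\min}(\Gamma^{-1})\},\qquad
\lambda_2\triangleq\tfrac12\max\{m_2,1,\Vert K_e(e(0))\Vert,\lambda_{\max}(\Gamma^{-1})\}.
\]

\begin{theorem}\label{T}
Assume Properties \ref{P1}--\ref{P4}, let $q_d$ be as above, and let $\min\{K_i\}\ge\max\{\Delta_i^2\}$.

(a) For every $c>0$ there are $\zeta_1,\zeta_2>0$, independent of $k$, such that \eqref{bound} holds whenever $V\le c$.

(b) Let $e(0)$ satisfy \eqref{region}, let $c>V(0)$, and let $\zeta_1,\zeta_2$ be any constants such that \eqref{bound} holds whenever $V\le c$. Choose
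\begin{equation}
k=\frac{1}{m_1}\left(1+\zeta_1^2k_n+\zeta_2^2k_n\right),\qquad
k_n>1+\frac{\lambda_2}{\lambda_1}\Vert z(0)\Vert^2 . \label{gain}
\end{equation}
Then the solution of \eqref{model} under \eqref{tau}--\eqref{update} exists and satisfies \eqref{region} for all $t\ge0$, and all closed loop signals are bounded. Moreover $x(t)\to0$, so $e(t)\to0$ and $\dot e(t)\to0$.
\end{theorem}

\noindent\textit{Proof of (a).} The inequalities $u\le-\ln(1-u)\le u/(1-u)$, with $u=e_i^2/\Delta_i^2$, give
\begin{equation}
\lambda_1\Vert z\Vert^2\le V,\qquad V(0)\le\lambda_2\Vert z(0)\Vert^2 . \label{Vbounds}
\end{equation}
Every term of \eqref{V} is nonnegative, so $V\le c$ places $z$ in the set
\[
\Omega_c\triangleq\left\{z:\ \lambda_1\Vert z\Vert^2\le c,\ \ e_i^2\le\Delta_i^2\left(1-\exp(-2c/K_i)\right)\text{ for all } i\right\}.
\]
This set is compact, contains $0$ and lies inside \eqref{region}. By \eqref{chi}, $\chi$ is a locally Lipschitz function of $(x,q_d,\dot q_d,\ddot q_d)$ that does not involve $k$ and, by Property \ref{P4}, vanishes at $x=0$. Its last three arguments are bounded, and a locally Lipschitz function is Lipschitz on compact sets. Hence $\Vert\chi\Vert\le\zeta_1\Vert x\Vert$ on $\Omega_c$ for some $\zeta_1$ and all $t$, and any $\zeta_2>0$ will do.

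\medskip
\noindent\textit{Proof of (b).} By \eqref{gain} and \eqref{Vbounds}, $V(0)<\lambda_1(k_n-1)$. Decreasing $c$ if necessary, assume $V(0)<c\le\lambda_1(k_n-1)$. Put $L^2\triangleq(\zeta_1^2+\zeta_2^2)k_n$, so that $m_1k=1+L^2$. If $V\le c$, then $1+\Vert x\Vert^2\le k_n$, and \eqref{bound} and the Cauchy--Schwarz inequality give
\begin{equation}
\Vert\chi\Vert\le\sqrt{\zeta_1^2+\zeta_2^2}\,\sqrt{1+\Vert x\Vert^2}\,\Vert x\Vert\le L\Vert x\Vert . \label{linear}
\end{equation}

By Property \ref{P2}, $\dot V$ is the inner product of $(\eta,e_f,K_ee,\tilde\theta)$ with the left side of \eqref{loop}. The square matrix in \eqref{loop} is skew--symmetric and contributes nothing. Since $K_e\ge I$, whenever $V\le c$ we have
\begin{align}
\dot V&=-k\eta^TM\eta-\Vert e_f\Vert^2-e^TK_ee+\eta^T\chi \nonumber\\
&\le-\Vert x\Vert^2-L^2\Vert\eta\Vert^2+L\Vert\eta\Vert\Vert x\Vert \nonumber\\
&=-\tfrac34\Vert x\Vert^2-\left(L\Vert\eta\Vert-\tfrac12\Vert x\Vert\right)^2 . \label{Vdot}
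\end{align}
Thus $V$ starts below $c$ and cannot increase while below $c$. It never reaches $c$, and $z$ stays in $\Omega_c$.

On \eqref{region}, the system \eqref{loop} is locally Lipschitz in $z$ and continuous in $t$. Its solution stays in a compact subset of that region, so it exists for all $t\ge0$. Each of $q$, $\dot q$, $\ddot q$, $w$, $\dot w$, $\hat\theta$, $K_e$, $\tau$ and $\dot z$ is a continuous function of $z\in\Omega_c$ and $(q_d,\dot q_d,\ddot q_d)$, and is therefore bounded.

Finally, \eqref{Vdot} gives $\int_0^\infty\Vert x\Vert^2dt\le\frac43V(0)$. Since
\[
\left|\frac{d}{dt}\Vert x\Vert^3\right|\le3\left(\sup_{t\ge0}\Vert\dot x\Vert\right)\Vert x\Vert^2 ,
\]
the function $\Vert x\Vert^3$ has an integrable derivative, and hence a limit. The limit is zero because $\Vert x\Vert^2$ is integrable. \hfill$\blacksquare$

\medskip
The choice of gain is not circular. Since $e_f(0)=0$, both $z(0)$ and $V(0)$ are independent of $k$. Like $\lambda_2$, they are continuous in $(e(0),\dot e(0),\theta)$. Given a compact set of such data with $e(0)$ in \eqref{region}, choose $c$ above every value of $V(0)$, then $\zeta_1,\zeta_2$ by (a), and then $k_n$ and $k$ by \eqref{gain}. For a given robot, one gain thus serves any compact set of admissible initial states, which is the semi--global assertion of \cite[Theorem 1]{GZT}.

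\begin{remark}
The proof of (b) uses \eqref{bound} only along the solution. It therefore covers every pair $\zeta_1,\zeta_2$ for which the argument of \cite{GZT} is valid. The constant $\zeta_1$ in (a) can be computed from bounds and Lipschitz constants of the model terms, the bounds on $q_d,\dot q_d,\ddot q_d$, and the bound $\Vert K_e\Vert\le\max_i\{K_i\Delta_i^{-2}\exp(2c/K_i)\}$ on $\Omega_c$. It grows with $c$ and may be conservative.
\end{remark}

\begin{remark}
The proof also applies to the tangent design of \cite[Remark 1]{GZT}. There $K_e=\mathrm{diag}\{1+\tan^2s_i\}\ge I$ with $s_i=\pi e_i^2/(2\Delta_i^2)$, and the sum in \eqref{V} becomes $\sum_i(\Delta_i^2/\pi)\tan s_i$, whose gradient is again $K_ee$. The inequalities $s\le\tan s\le s(1+\tan^2s)$ on $[0,\pi/2)$ give \eqref{Vbounds}, and the condition on $e_i$ in $\Omega_c$ becomes $s_i\le\arctan(\pi c/\Delta_i^2)$. Nothing else changes.
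\end{remark}

\section{Conclusions}

The stability theorem of \cite{GZT} has been proved for the same controller and the same gain formula, with the bound on the residual dynamics taken on a sublevel set of the BLF. Once that set is fixed, the proof consists of a Lipschitz bound, one completed square and one integration. The bound on the residual, which is false on the whole constraint region, is established on the set where it is used.

\end{document}
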